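\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Mixed Dynamics in Linear Networks:\\ The Exact Early-Stopping Phase Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu, Aranguri and Jacot showed that a wide, randomly initialized shallow linear network is lazy along its small singular values and balanced along its large ones. They deduced bounds on its test error in low-rank matrix denoising. We replace these bounds by exact asymptotics, leading constant included, for the smallest test error along the entire gradient descent trajectory. Our result covers every power-law scaling of a growing width and of the initial variance for which the initial output vanishes. This includes the lazy/active boundary and underparametrized networks. The active regime splits into three phases, and the network matches the truncated SVD in only one of them. Narrow networks have a further phase, in which the error is proportional to the width. We also prove that the mixed dynamics hold at every width, with an error that does not grow during training and whose order is optimal for wide networks.
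\end{abstract}

\section{Introduction}

The width $w$ of a network and the variance $\sigma^2$ of its initial weights decide whether it trains like a linear model \cite{JGH,COB} or learns features. In a linear network, feature learning takes the form of a low-rank bias: strong directions of the target are fitted long before weak ones \cite{Saxe}. Stopping early can therefore separate a signal from noise.

Tu, Aranguri and Jacot \cite{TAJ} located the transition between these behaviors for a shallow linear network that denoises a low-rank $d\times d$ matrix. When $w\gg d$, the test error stays bounded below on the lazy side, and it tends to zero at a suitable time on the active side. This leaves open how small the error becomes, whether all active networks are equally good, and what happens when $w\le d$. We answer these three questions.

\subsection{Contributions}

Let $A_\theta=W_2W_1$, and let $\tau=\sigma^2w/d$ be the lazy/active threshold of \cite{TAJ} relative to the size of the signal. For a signal of rank $K$, width $w\gg d$ and learning rate $\eta\ll d$, the main theorem of \cite{TAJ} bounds the test error in the active regime by
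\begin{equation}\label{old}
O\big(\sigma^4w+\tau^2\log^2d+d^{-1/2}+\tau+\eta^2d^{-2}\log^2d\big).
\end{equation}
For Gaussian noise, on a larger region and with the same learning rates, we prove that the smallest test error over all steps is
\[
(1+o(1))\Big(\frac{2K}{d}+\sigma^4w+\frac{4\tau^2\log^2\tau}{a_K^2}\Big),
\]
where $da_K$ is the smallest nonzero singular value of the signal. Theorem~\ref{main} also gives the exact asymptotics in the lazy regime, on the boundary, and in a new regime of narrow networks.

Theorem~\ref{mixed} sharpens the other theorem of \cite{TAJ}. It bounds the error in the mixed dynamics by $O(\sigma^2\sqrt{wd})$ for all costs, times and widths.

\subsection{Previous Works}

The closest work is \cite{TAJ}, from which we take the model, the scalings and the mixed dynamics. These dynamics rest on the conservation of $W_1W_1^T-W_2^TW_2$ \cite{ACH,DHL}. They are exact when this matrix is a suitable multiple of the identity \cite{Kunin,Domine}. Zhang and Peyr\'e \cite{ZP} use the conserved spectrum to bound the Gram matrices of the layers from below, and deduce convergence of the training loss. Theorem~\ref{mixed} is a two-sided estimate of the same matrices.

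Small initializations are well understood \cite{YD,JCD,SSX}. In particular, Jiang, Chen and Ding \cite{JCD} show that gradient descent passes close to the truncated SVD if the initialization is below an unspecified negative power of $d+w$. Thus it was known that the error $2K/d$ can be reached from a small enough initialization. We find the exact range in which this happens, and the error outside that range. The lower bounds of \cite{XDD} concern the speed of convergence without noise. Large initializations of symmetric factorizations are studied in \cite{CCES}.

Exact high-dimensional dynamics are known for rank-one models \cite{BM1,ZS} and for positive semi-definite models of extensive rank \cite{BM2}. The Bessel function in our narrow regime already appears in \cite{BM1}. The competition between the initial output and the early linear drift, which we also meet, is studied for classification in \cite{GGY}.

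Our proofs borrow the sum and difference variables of \cite{YD} and the signal/noise blocks of \cite{JCD}. We follow the signal row by row, as in \cite{CCES}, and control the accumulated violation of the conservation law, as in \cite{DHL,ZP}.

\subsection{Setup}

The matrices $W_1\in\mathbb R^{w\times d}$ and $W_2\in\mathbb R^{d\times w}$ start with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Gradient flow on a smooth cost $\mathcal C(A_\theta)$ gives
\[
\partial_tA_\theta=-C_2\nabla\mathcal C-\nabla\mathcal C\,C_1,\qquad C_1=W_1^TW_1,\quad C_2=W_2W_2^T .
\]
In the denoising task, $A^*$ has rank $K$ and singular values $da_1\ge\dots\ge da_K>0$, with $K$ and $a=(a_k)$ fixed. The noise $E$ has i.i.d.\ $\mathcal N(0,1)$ entries, independent of the weights. We run gradient descent (GD) with learning rate $\eta$ on $d^{-2}\|A_\theta-A^*-E\|_F^2$ and study
\[
\cE_n=d^{-2}\|A_{\theta(n)}-A^*\|_F^2,\qquad \cE^*=\inf_{n\ge0}\cE_n .
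\]
We put $h=2\eta/d$ and call $t=nh$ the time of step $n$.

\subsection{Lazy and Balanced Dynamics}

The following heuristic explains our formula; the proofs do not use it. The noise directions are lazy, so along them $A_\theta\approx A_{\theta(0)}+2\tau tE$. They contribute $\sigma^4w+4\tau^2t^2$ to the test error.

The weakest signal direction becomes balanced, and its rescaled singular value follows $s'=2s(a_K-s)$. It needs time $\log(1/\tau)/(2a_K)$ to grow from $\tau$ to order one, and the same time again to come within $\tau$ of $a_K$. So one has to wait until
\[
t_*=\log(1/\tau)/a_K .
\]
By then the network has learned the truncated SVD of $A^*+E$, whose own error is $2K/d$.

\section{Mixed Dynamics at Every Width}

The mixed dynamics replace $C_1$ and $C_2$ by
\[
\hat C_1=\sqrt{A_\theta^TA_\theta+\sigma^4w^2I},\qquad \hat C_2=\sqrt{A_\theta A_\theta^T+\sigma^4w^2I}.
\]

\begin{thm}\label{mixed}
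There is an absolute constant $C$ such that, for all $w,d,\sigma$, the following holds with probability at least $1-2e^{-\min(w,d)}$. For every cost and at every time of the gradient flow,
\[
\|C_1-\hat C_1\|_{op},\ \|C_2-\hat C_2\|_{op}\le C\sigma^2\sqrt{wd}.
\]
If $w\gg d\to\infty$, then at initialization $\|C_1-\hat C_1\|_{op}\ge(1-o(1))\sigma^2\sqrt{wd}$ with high probability.
\end{thm}

\begin{proof}[Idea of the proof]
Let $D=W_1W_1^T-W_2^TW_2$, with pseudo-inverse $D^\dagger$. For wide networks we show that
\[
C_1^2-\hat C_1^2=W_1^T(D-\sigma^4w^2D^\dagger)W_1 .
\]
The middle factor is conserved and small. Passing to square roots removes the two outer factors. Appendix~\ref{app:mixed} has the full proof.
\end{proof}

The bound in \cite{TAJ} is $O(\min\{\sigma^2w,\sqrt{d/w}\,\|C_1\|_{op}\})$ for $w\gg d$. It agrees with ours at initialization, but loses a factor of up to $\sqrt{w/d}$ as singular values become active.

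\subsection{Exact Phase Diagram for MSE}

Let $w=\lceil d^{\gamma_w}\rceil$, $\sigma^2=d^{\gamma_{\sigma^2}}$ and $\Delta=1-\gamma_{\sigma^2}-\gamma_w$, so that $\tau=(1+o(1))d^{-\Delta}$. The statement involves two families of scalar functions. For $z\ge0$, let $\pi_z(u)$ solve
\[
\pi'=2(1-\pi)\sqrt{1+z^2\pi^2},\qquad\pi(0)=0 .
\]
Let $m$ be the moment generating function of the semicircle law on $[-2,2]$, and set
\[
m(x)=\sum_{j\ge0}\frac{x^{2j}}{j!\,(j+1)!},\qquad g_b(x)=\frac{m(x)}{b+\int_0^xm},\qquad \kappa_b=\inf_{x>0}g_b(x)^2 .
\]
We write $\sim$ when the ratio of the two sides tends to $1$ in probability as $d\to\infty$.

\begin{thm}\label{main}
Assume $\gamma_w>0$, $2\gamma_{\sigma^2}+\gamma_w<0$ and $\eta\ll d/(1+\tau)$.
\begin{itemize}
\item \textbf{Lazy ($\Delta<0$):} $\ \cE^*\sim|a|^2/(1+|a|^2)$.
\item \textbf{Critical ($\Delta=0$):} $\ \cE^*\sim\inf_{u\ge0}\big\{\sum_ka_k^2(1-\pi_{a_k}(u))^2+(1-e^{-2u})^2\big\}$.
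\item \textbf{Active ($\Delta>0$, $\gamma_{\sigma^2}<-\frac12$):}
\[
\cE^*\sim\frac{2K}{d}+\sigma^4w+\Big(\frac{2\Delta\,\sigma^2w\log d}{a_K\,d}\Big)^2 .
\]
For fixed $\varepsilon\in(0,1)$, the step $n=\lceil(1+\varepsilon)\Delta\,d\log d/(2a_K\eta)\rceil$ satisfies $\cE_n\le((1+\varepsilon)^2+o(1))\cE^*$ with high probability.
\item \textbf{Narrow ($\Delta>0$, $\gamma_{\sigma^2}\ge-\frac12$):} $\ \cE^*\sim\kappa_b\,w/d$, where $b=1$ if $\gamma_{\sigma^2}=-\frac12$ and $b=0$ otherwise.
\end{itemize}
\end{thm}

The narrow case forces $\gamma_w<1$, so our active case contains the whole active region of \cite{TAJ}. It has three phases, according to which term dominates: the statistical error, the initial output, or the noise fitted while waiting for the signal. The network matches the truncated SVD, meaning $\cE^*\sim2K/d$, if and only if
\[
2\gamma_{\sigma^2}+\gamma_w<-1\qquad\text{and}\qquad\gamma_{\sigma^2}+\gamma_w<\tfrac12 .
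\]
For example, the scaling $(\gamma_{\sigma^2},\gamma_w)=(-1.85,2.25)$ simulated in \cite{TAJ} has error $2K/d$, whereas \eqref{old} gives at best $O(d^{-1/2})$. Unlike the stopping time of \cite{TAJ}, ours does not depend on the gaps between the $a_k$.

In the narrow case the spurious singular values first shrink. The noise makes them grow again before they can fall below order $\sqrt d$, which produces an error of order $w/d$.

\begin{rem}
The theorem allows $\eta/d$ to vanish arbitrarily slowly when $\Delta>0$. Hence for each $\varepsilon>0$ there is $c>0$ such that, for all large $d$ and all $\eta\le cd$, its formulas hold within a factor $1\pm\varepsilon$ with probability $1-\varepsilon$. Otherwise, counterexamples with $c=1/j$ would form a sequence contradicting the theorem.
\end{rem}

\section{Conclusion}

The mixed dynamics are accurate at every width, and the best test error of GD has explicit asymptotics throughout the region $\gamma_w>0$, $2\gamma_{\sigma^2}+\gamma_w<0$. In this region, leaving the lazy regime suffices for consistency, but matching the truncated SVD needs a polynomially smaller initialization. We have not treated bounded widths, growing ranks, or initial outputs that do not vanish.

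\appendix
\bigskip\noindent
Appendix~\ref{app:prelim} collects notation and basic estimates, and Appendix~\ref{app:mixed} proves Theorem~\ref{mixed}. Appendix~\ref{app:signal} shows how the signal is learned when $\Delta>0$. Appendices~\ref{app:active}, \ref{app:narrow} and \ref{app:lazy} prove the four cases of Theorem~\ref{main}. In each case we follow GD until it has fitted enough noise, and then use the monotonicity of the training loss to control all later steps.

\section{Preliminaries}\label{app:prelim}

\subsection{Conventions and Notation}

\textbf{Norms and constants.} The operator, nuclear and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$. The constants $c,C>0$, and those hidden in $\lesssim$, may change from line to line. In the proof of Theorem~\ref{main} they may depend on $a,\gamma_w,\gamma_{\sigma^2}$. There, all estimates hold on an event of probability $1-o(1)$, uniformly over the steps considered.

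\textbf{Time.} Times are rounded up to multiples of $h$. For a quantity $U$, we write $U(t)$ for its value at time $t$, $U_+$ for its next value, and $\dot U=(U_+-U)/h$.

\textbf{Scales.} Put
\[
\ell=\log d,\quad\nu=d^{-1/2},\quad v=\sigma^4w,\quad\rho=\sigma^2+\tau,\quad\beta=\sqrt{\frac w{w+d}},\quad\lambda=\beta\rho=\frac\tau\beta .
\]
Then $\lambda^2=\rho\tau=\tau^2+v/d$. The hypotheses of Theorem~\ref{main} give $v,\ \sigma^2,\ \nu/\beta\le d^{-c}$ and $h(1+\rho)\to0$.

\textbf{Blocks.} Let $M=A^*/d$, $B=(A^*+E)/d$, $X=W_2/\sqrt d$ and $Y=W_1^T/\sqrt d$. We work in the singular bases of $B$, so that $B=\diag(S,N)$, where $S=\diag(s_1,\dots,s_K)$ holds the top $K$ singular values. Given $E$, the entries of $X(0),Y(0)$ are still i.i.d.\ $\mathcal N(0,\sigma^2/d)$. With $R=B-XY^T$, the training loss is $L=\|R\|_F^2$ and GD reads
\[
\dot X=RY,\qquad\dot Y=R^TX .
\]
The index $1$ denotes the first $K$ coordinates and the index $2$ the others. Set
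\[
F=X_2Y_2^T,\qquad r=\|R_{11}\|_F,\qquad f=\|R_{12}\|_F+\|R_{21}\|_F .
\]
Then $R_{22}=N-F$, and the test error is
\begin{equation}\label{test}
\cE=\|S-M_{11}-R_{11}\|_F^2+\|R_{12}+M_{12}\|_F^2+\|R_{21}+M_{21}\|_F^2+\|F-M_{22}\|_F^2 .
\end{equation}

\textbf{Sum and difference variables.} Let $J=\diag(I,-I)$, $H=\left(\begin{smallmatrix}0&N\\N&0\end{smallmatrix}\right)$, and
\[
P=\frac{X_1+Y_1}2,\quad Q=\frac{X_1-Y_1}2,\quad Z=\frac1{\sqrt2}\binom{X_2}{Y_2},\quad\Omega=Z^TZ,\quad\Xi=Z^TJZ,
\]
\[
\Gamma=\frac{X^TX+Y^TY}2=P^TP+Q^TQ+\Omega,\qquad\Lambda=\frac{X^TX-Y^TY}2=P^TQ+Q^TP+\Xi .
\]
If $p_k,q_k$ are the rows of $P,Q$, then GD becomes
\begin{equation}\label{rec}
\dot p_k=s_kp_k-p_k\Gamma+q_k\Lambda,\qquad\dot q_k=-s_kq_k-q_k\Gamma+p_k\Lambda,\qquad\dot Z=HZ-Z\Gamma+JZ\Lambda .
\end{equation}

\subsection{Matrix Inequalities}

The first lemma uses a classical argument for perturbing square roots; compare \cite{vHA}.

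\begin{lemma}\label{sqrt}
If $U,V\succeq0$, $\epsilon\ge0$ and $-\epsilon U\preceq U^2-V^2\preceq\epsilon U$, then $\|U-V\|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $(U-V)x=\mu x$ with $|x|=1$ and $\mu\ne0$. Then $x^T(U+V)x>0$, and
\[
|\mu|\,x^T(U+V)x=|x^T(U^2-V^2)x|\le\epsilon\,x^T(U+V)x .\qedhere
\]
\end{proof}

\begin{lemma}\label{damp}
If $\alpha\ge1$ and $W^TW\preceq\Gamma\preceq I/(3h)$, then $\|W(\alpha I-h\Gamma)\|\le\|W\|(\alpha-h\|W\|^2)$.
\end{lemma}
\begin{proof}
By continuity we may assume $\Gamma\succ0$. Let $p=x^TW\neq0$ with $|x|=1$. Since $p^Tp\preceq\Gamma$, we have $p\Gamma^{-1}p^T\le1$. The function $\psi(u)=(\alpha-h/u)^2$ is increasing and concave on $[3h,\infty)$. Jensen's inequality gives
\[
|p(\alpha I-h\Gamma)|^2=p\,\psi(\Gamma^{-1})p^T\le|p|^2\psi(|p|^{-2})=|p|^2(\alpha-h|p|^2)^2 .
\]
Finally, $u(\alpha-hu^2)$ is increasing for $3hu^2\le1$, and $|p|\le\|W\|$.
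\end{proof}

\subsection{The Data and the Initialization}

Let $G$ be a $j\times k$ standard Gaussian matrix and $U$ a fixed symmetric matrix. With probability at least $1-2e^{-k}$,
\begin{equation}\label{gauss}
\|G^TUG-(\tr U)I\|\le C\|U\|(\sqrt{jk}+k),
\end{equation}
where $C$ is absolute. This is Bernstein's inequality on a $\frac14$-net, as in \cite[Theorem 4.6.1]{Ver}. Together with Chebyshev's inequality, it shows that at time $0$
\begin{equation}\label{init}
\|\Gamma\|\lesssim\rho,\quad\|\Lambda\|+\|\Xi\|\lesssim\lambda,\quad|p_k|^2,|q_k|^2=(1+o(1))\frac\tau2,\quad|\langle p_k,p_l\rangle|\le\frac{\tau\ell}{\sqrt w}\ \ (k\ne l).
\end{equation}
Also $\mathbb E\|X(0)Y(0)^T\|_F^2=v$, so $L(0)\lesssim1$.

We have $\|E\|=(2+o(1))\sqrt d$, and the symmetrized singular value distribution of $E/\sqrt d$ tends to the semicircle law \cite{BS}. By interlacing, so does the spectral distribution of $H/\nu$. The Weyl and Eckart--Young inequalities then give
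\begin{equation}\label{data}
|s_k-a_k|,\ \|N\|\le(2+o(1))\nu,\qquad\|N\|_F=1+o(1),\qquad\sqrt\cE\ge\|B-M\|_F-\sqrt L\ge\|N\|_F-\sqrt L .
\end{equation}
We also need
\begin{equation}\label{svd}
\|S-M_{11}\|_F+\|M_{22}\|_F=o(\nu),\qquad\|M_{12}\|_F^2+\|M_{21}\|_F^2=(2K+o(1))\nu^2 .
\end{equation}
To see this, let $U,V$ and $\hat U,\hat V$ hold the top $K$ singular vectors of $M$ and $B$, in the original basis. By Wedin's theorem \cite{Wed}, $\hat U$ and $\hat V$ are within $O(\|B-M\|/a_K)=O(\nu)$ of $U$ and $V$, up to $K\times K$ orthogonal factors. Hence $M_{22}$, which has rank at most $K$, is $O(\nu^2)$, and $S-M_{11}=\hat U^TE\hat V/d=O(\ell/d)$. Moreover
\[
\|S-M_{11}\|_F^2+\|M_{12}\|_F^2=\|\hat U^TE\|_F^2/d^2=(K+o(1))/d,
\]
and likewise for $M_{21}$.

\subsection{Stability of Gradient Descent}

\begin{lemma}\label{stable}
At every step, $\|\Gamma\|\lesssim1+\rho$ and $L_+\le L-h(\|\dot X\|_F^2+\|\dot Y\|_F^2)$. For $t'\le t$,
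\begin{equation}\label{drift}
\|\Lambda(t)-\Lambda(t')\|\le h\,(L(t')-L(t)).
\end{equation}
\end{lemma}
\begin{proof}
The terms of first order in $h$ cancel in $\Lambda_+-\Lambda$, leaving
\begin{equation}\label{cons}
\Lambda_+-\Lambda=\tfrac{h^2}2(\dot X^T\dot X-\dot Y^T\dot Y)=h^2(\dot P^T\dot Q+\dot Q^T\dot P+\dot Z^TJ\dot Z).
\end{equation}
So \eqref{drift} follows from the descent inequality.

Let $\Gamma_*=\|\Gamma(0)\|+\|B\|+\|\Lambda(0)\|+1\lesssim1+\rho$. Suppose that $\|\Gamma\|\le\Gamma_*$ and that descent has held so far. Then $\|\Lambda\|\le\|\Lambda(0)\|+1$. The matrix $W=\frac1{\sqrt2}\binom XY$ has $W^TW=\Gamma$, and obeys the equation of $Z$ in \eqref{rec} with $B$ in place of $N$. By Lemma~\ref{damp},
\[
\|W_+\|\le\|W\|(1-h\|W\|^2+h\Gamma_*)\le\sqrt{\Gamma_*},
\]
because the middle expression is increasing in $\|W\|\le\sqrt{\Gamma_*}$. On the convex set $\{\|W\|^2\le\Gamma_*\}$, the Hessian of $L/2$ has norm $O(1+\rho)=o(1/h)$. Hence descent holds at this step too.
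\end{proof}

Lemma~\ref{damp} and \eqref{rec} now give, at every step,
\begin{equation}\label{Zdamp}
\|Z_+\|\le\|Z\|\big(1-h\|Z\|^2+h(3\nu+\|\Lambda\|)\big).
\end{equation}

\section{Proof of Theorem \ref{mixed}}\label{app:mixed}

Let $W=(W_1,W_2^T)\in\mathbb R^{w\times2d}$. The matrix $D=WJW^T=W_1W_1^T-W_2^TW_2$ has derivative zero under gradient flow. As in \cite{TAJ}, we start from
\[
C_1^2-A_\theta^TA_\theta=W_1^TDW_1 .
\]
We treat $C_1$; exchanging $W_1$ and $W_2^T$ gives $C_2$. Let $C_0$ be a large absolute constant.

\textbf{The case $w\le C_0d$.} By \eqref{gauss}, $\|D\|\lesssim\sigma^2\sqrt{wd}$. Lemma~\ref{sqrt} gives $\|C_1-(A_\theta^TA_\theta)^{1/2}\|\le\|D\|$. It remains to note that $\|\hat C_1-(A_\theta^TA_\theta)^{1/2}\|\le\sigma^2w\lesssim\sigma^2\sqrt{wd}$.

\textbf{The case $w>C_0d$.} By \eqref{gauss}, at time $0$ we have $\|W^TW-\sigma^2wI\|\le\epsilon\sigma^2w$, with $\epsilon=C\sqrt{d/w}\le\frac12$. Thus $D$ has rank $2d$, which forces $W$ to have full column rank at all times. Consequently
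\[
D^\dagger=(W^\dagger)^TJW^\dagger,\qquad W^TD^\dagger W=J .
\]
In particular $W_1^TD^\dagger W_1=I$, and therefore
\[
C_1^2-\hat C_1^2=W_1^T(D-\sigma^4w^2D^\dagger)W_1 .
\]
Bounding $\|D\|$ and $\|D^\dagger\|$ at time $0$ shows that every nonzero eigenvalue $x$ of $D$ has $|x|/(\sigma^2w)\in[1-\epsilon,1+\epsilon]$. So $|x-\sigma^4w^2/x|\le3\epsilon\sigma^2w$. Lemma~\ref{sqrt} yields $\|C_1-\hat C_1\|\le3\epsilon\sigma^2w$.

\textbf{Optimality.} At time $0$, the off-diagonal part of the first column of $C_1$ has norm $(1+o(1))\sigma^2\sqrt{wd}$. On the other hand, $\|\hat C_1-\sigma^2wI\|\le\|A_\theta\|^2/(2\sigma^2w)\lesssim\sigma^2d$, which is negligible when $w\gg d$. \qed

\section{Dynamics of the Signal}\label{app:signal}

In this section $\Delta>0$, so $\rho\le d^{-c}$ and $t_*\asymp\ell$. Let $T_0=2t_*$ and $\mu(t)=\max_{t'\le t}\|\Lambda(t')\|$.

We have $X_{2,+}=X_2(I-hY^TY)+hNY_2$, and symmetrically for $Y_2$. So $\max(\|X_2\|,\|Y_2\|)$ grows by a factor of at most $1+3h\nu$ per step. Also $|q_{k,+}|\le(1-hs_k)|q_k|+Ch\|\Lambda\|$. Hence
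\begin{equation}\label{basic}
\|Z\|^2\lesssim\rho\quad\text{for }t=O(\sqrt d),\qquad|q_k|\lesssim\sqrt\tau e^{-s_kt}+\mu(t)\quad\text{for all }t .
\end{equation}
In particular, $\|Q\|\lesssim\tau+\mu(t)$ for $t\ge t_*/2$.

\subsection{The Imbalance}

\begin{lemma}\label{imb}
For $t\le T_0$ we have $\|\Xi\|\lesssim\lambda$, $\ \mu(t)\le\lambda d^{o(1)}\le\sqrt\tau$, and $|p_k|\lesssim\sqrt\tau e^{s_kt}$.
\end{lemma}
\begin{proof}
Suppose $\mu(t)\le\sqrt\tau$. Up to time $t$ we then have $\dot Z=-Z\Gamma+O(\sqrt\rho(\nu+\sqrt\tau))$, so
\[
\Xi_+=(I-h\Gamma)\Xi(I-h\Gamma)+O(h\rho(\nu+\sqrt\tau)),\qquad\dot Z^TJ\dot Z=\Gamma\Xi\Gamma+O(\rho(\nu+\sqrt\tau)).
\]
Since $\rho(\nu+\sqrt\tau)=\lambda(\nu/\beta+\sqrt\rho)\le\lambda d^{-c}$, both $\Xi$ and $\dot Z^TJ\dot Z$ are $O(\lambda)$.

By \eqref{basic}, $|q_k\Lambda|\lesssim\tau$, so $|p_{k,+}|\le(1+hs_k)|p_k|+Ch\tau$. Thus
\[
|p_k|+|\dot p_k|\lesssim\sqrt\tau e^{s_kt},\qquad|\dot q_k|\lesssim\sqrt\tau e^{-s_kt}+\mu .
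\]
The exponentials cancel row by row in $\dot P^T\dot Q=\sum_k\dot p_k^T\dot q_k$, giving $\|\dot P^T\dot Q\|\lesssim\tau+\mu\|\dot P\|_F$. By \eqref{cons},
\[
\mu_+\le(1+Ch^2\|\dot P\|_F)\mu+Ch^2\lambda .
\]
Lemma~\ref{stable} gives $h\sum\|\dot P\|_F^2\lesssim1$, so $h\sum\|\dot P\|_F\lesssim\sqrt\ell$ by Cauchy--Schwarz. Therefore $\mu(t+h)\lesssim\lambda\ell e^{C\sqrt\ell}$. This is $o(\sqrt\tau)$ because $\lambda=\sqrt{\rho\tau}$, and the induction closes.
\end{proof}

\subsection{Growth}

\begin{lemma}\label{growth}
There is a time $t_1$ with $t_*/2\le t_1=(\frac12+o(1))t_*$ and $r(t_1)\le1/\ell$. Moreover,
\begin{equation}\label{rlow}
r(t)\ge d^{-o(1)}\min\{1,\tau^{-1}e^{-2a_Kt}\}-C\tau\qquad\text{for }t\le T_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u_k=p_k/|p_k|$, $c_{kl}=\langle u_k,u_l\rangle$, $\bar c=\max_{k\ne l}|c_{kl}|$ (zero if $K=1$), and $\alpha_k=1+h(s_k-|p_k|^2)$. We have $\|Q^TQ+\Omega\|\lesssim\rho$ and $|q_k\Lambda|\lesssim\tau$. So, as long as all $|p_k|\ge\sqrt\tau/2$,
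\[
\frac{p_{k,+}}{|p_k|}=\alpha_ku_k-h\sum_{l\ne k}|p_l|^2c_{kl}u_l+O(h\sqrt\rho).
\]
Taking norms and inner products gives, for $k\neq l$,
\[
\frac{|p_{k,+}|}{|p_k|}=\alpha_k+O(h(\bar c^2+\sqrt\rho)),\qquad c_{kl,+}=c_{kl}\Big(1-\frac{h|p_l|^2}{\alpha_k}-\frac{h|p_k|^2}{\alpha_l}\Big)+O(h(\bar c^2+\sqrt\rho)).
\]
While $\bar c\le1/\ell$, we get $\bar c_+\le(1+Ch/\ell)\bar c+Ch\sqrt\rho$. By \eqref{init} and induction, $\bar c\le d^{-c}$ up to $T_0$. The first relation then shows that $|p_k|$ increases whenever $|p_k|^2\le s_k/2$, and always changes by a factor $1+o(1)$. So the condition $|p_k|\ge\sqrt\tau/2$ persists.

In terms of $\xi=s_k/|p_k|^2-1$, the first relation reads
\[
\xi_+=\big(1-2hs_k(1+O(h))\big)\xi+O(hd^{-c}(1+|\xi|)).
\]
Hence $|\xi|\lesssim\tau^{-1}e^{-(2a_K-o(1))t}+d^{-c}$, and we can choose $t_1$ as stated with $|\xi(t_1)|\le\ell^{-2}$ for every $k$. Since $R_{11}=S-PP^T+O(\sqrt\tau)$, it follows that $r(t_1)\le1/\ell$.

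For \eqref{rlow}, let $x=|p_K|$ and $u=\max\{\sqrt{s_K}-x,0\}$. Lemma~\ref{damp} gives $x_+\le x+hx(s_K-x^2)+Ch\tau$, so
\[
u_+\ge(1-2hs_K)u-Ch\tau .
\]
By Lemma~\ref{imb}, $u\ge\sqrt{s_K}/2$ until time $t_*/2-C$. Iterating from that time gives the lower bound in \eqref{rlow} for $u$. Finally, $(R_{11})_{KK}=s_K-x^2+|q_K|^2$ implies $r\ge\sqrt{s_K}\,u$.
\end{proof}

\subsection{Convergence}

Let $\alpha=a_K-C'/\ell$ for a large constant $C'$, and let $\vartheta(t)=\min\{1,e^{-\alpha(t-t_1)}\}$. Then
\begin{equation}\label{theta}
\vartheta^2=d^{o(1)}\min\{1,\tau^{-1}e^{-2a_Kt}\}\quad\text{for }t\le T_0,\qquad\vartheta\le\tau\quad\text{for }t\ge T_0 .
\end{equation}
The next lemma has no restriction on $t$.

\begin{lemma}\label{lock}
Suppose that $\|Z\|^2\le y$ and $\|\Lambda\|\le\bar\mu$ up to time $t$, where $\tau\le\bar\mu$ and $y+\bar\mu\le d^{-c}$. Put $z=y+\nu$. Then at time $t$,
\[
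f\lesssim\sqrt y\,(\vartheta+z\bar\mu),\qquad r\lesssim\vartheta^2+y(\vartheta+z\bar\mu).
\]
\end{lemma}
\begin{proof}
The blocks $R_{11}$, $R_{12}=-X_1Y_2^T$ and $R_{21}=-X_2Y_1^T$ have rank at most $K$. So $r\lesssim1$ and $f\lesssim\sqrt y$, which settles $t\le t_1$.

After $t_1$ we have $\|Q\|\lesssim\bar\mu$. As long as $r\le1/\ell$, both $X_1X_1^T$ and $Y_1Y_1^T$ equal $X_1Y_1^T+O(\bar\mu)=S+O(1/\ell)$. Take blocks in $\dot R=-RYY^T-XX^TR-h\dot X\dot Y^T$:
\begin{align*}
-\dot R_{11}&=R_{11}Y_1Y_1^T+X_1X_1^TR_{11}+R_{12}Y_2Y_1^T+X_1X_2^TR_{21}+h\dot X_1\dot Y_1^T,\\
-\dot R_{21}&=R_{21}Y_1Y_1^T+R_{22}Y_2Y_1^T+X_2X_1^TR_{11}+X_2X_2^TR_{21}+h\dot X_2\dot Y_1^T .
\end{align*}
Here $\dot X_1,\dot Y_1=O(r+\sqrt yf)$, $\dot X_2=O(\sqrt y)$, $R_{22}=O(z)$ and $Y_2Y_1^T=-R_{12}^T-2Y_2Q^T$. The block $R_{12}$ is treated symmetrically. For $C'$ large we obtain
\[
r_+\le(1-2h\alpha)r+Ch\sqrt yf,\qquad f_+\le(1-h\alpha-h/\ell)f+Ch\sqrt y\,(r+z\bar\mu).
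\]
Since $\sqrt yf\lesssim y$, the first inequality preserves $r\le1/\ell$. The combination $\tilde f=f+(C/\alpha)\sqrt y\,r$ satisfies
\[
\tilde f_+\le(1-h\alpha)\tilde f+Ch\sqrt y\,z\bar\mu,\qquad\tilde f(t_1)\lesssim\sqrt y .
\]
This gives the bound on $f$. Inserting it in the inequality for $r$ gives the bound on $r$.
\end{proof}

In particular, if $t=O(\sqrt d)$ and $\mu(t)\le d^{-c}$, as is the case for $t\le T_0$, then
\begin{equation}\label{crude}
f\lesssim\sqrt\rho\,(\vartheta+\rho+\nu),\qquad r\lesssim\vartheta^2+\sqrt\rho\,(\vartheta+\rho+\nu).
\end{equation}

\section{The Active Regime}\label{app:active}

Here $\sigma^2\le d^{-c}\nu$. Let $\delta^2=v+4\tau^2t_*^2$; our goal is $\cE^*\sim2K\nu^2+\delta^2$. Put $T=4\delta/\lambda$. From $\lambda^2=\tau^2+v/d$ and $\lambda=\beta\rho$ we get
\begin{equation}\label{scales}
T_0\le T\lesssim\sqrt d,\qquad\rho T\lesssim\sigma^2\sqrt{w+d}+\rho\ell\le d^{-c},\qquad\rho\sqrt\ell=o(\delta).
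\end{equation}
By \eqref{data}, every matrix $U$ of rank at most $2w$ satisfies
\begin{equation}\label{rank}
|\langle N,U\rangle|\le\min\{2,3\nu\sqrt{2w}\}\,\|U\|_F\le6\beta\|U\|_F .
\end{equation}

\subsection{Dynamics of the Noise}

\begin{lemma}\label{noise}
For $t\le T_0$, $\|F\|_F^2=v+4\tau^2t^2+o(\delta^2)$. For all $t\ge T_0$, $\|F\|_F\ge(1-o(1))\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: the linearized dynamics.} For $t=nh\le T$, let $\tilde Z=(I+hH)^nZ(0)$, and define $\tilde X_2,\tilde Y_2,\tilde F$ accordingly. The matrix $(I+hH)^n$ has norm $O(1)$ and equals $\left(\begin{smallmatrix}\mathsf c&\mathsf s\\\mathsf s&\mathsf c\end{smallmatrix}\right)$, where $\mathsf c\pm\mathsf s=(I\pm hN)^n$. We have $\mathsf c\succeq I$ and $\mathsf s\succeq tN$, with equality up to factors $1+o(1)$ when $t\le T_0$.

Given $E$, the matrix $\tilde F$ is a sum of $w$ i.i.d.\ products of Gaussian vectors. Wick's formula gives
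\begin{equation}\label{wick}
\mathbb E\tilde F=2\tau\,\mathsf{cs},\qquad\mathbb E\|\tilde F\|_F^2=v\Big(\frac{\tr(\mathsf c^2+\mathsf s^2)}d\Big)^2+4\tau^2\Big(1+\frac1w\Big)\|\mathsf{cs}\|_F^2 .
\end{equation}
As a function of $Z(0)$, $\|\tilde F\|_F$ has gradient of norm $O(\|Z(0)\|)$. By the Gaussian Poincar\'e inequality, its variance is $O(\rho\sigma^2/d)=O(v/d)$. Also,
\[
\tilde F_+-\tilde F=hN\tilde Y_2\tilde Y_2^T+h\tilde X_2\tilde X_2^TN+h^2N\tilde Y_2\tilde X_2^TN
\]
has Frobenius norm $O(h\beta\|Z(0)\|^2)$. So $\|\tilde F\|_F$ and its root mean square are $O(\lambda)$-Lipschitz in $t$. Since $\lambda T\lesssim\delta$, Chebyshev's inequality on a grid of $O(\ell)$ equally spaced times gives, uniformly in $t\le T$,
\begin{equation}\label{conc}
\|\tilde F\|_F=(\mathbb E\|\tilde F\|_F^2)^{1/2}+o(\delta)\lesssim\delta .
\end{equation}

\emph{Step 2: $\|F-\tilde F\|_F=o(\delta)$ up to $T$.} Suppose $\|F\|_F\le\ell\delta$ up to a time $t<T$. If $t>T_0$, then $L(T_0)\le\|N\|_F^2+d^{-c}$ by \eqref{crude}, while $L(t)\ge\|N-F\|_F^2\ge\|N\|_F^2-d^{-c}$. By \eqref{drift}, $\mu(t)\le d^{-c}$. So \eqref{crude} holds up to $t$ in all cases, and $h\sum f\lesssim\sqrt\rho\,\ell$.

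Now write
\[
\dot Z=HZ-\frac1{\sqrt2}\binom{FY_2}{F^TX_2}+\frac1{\sqrt2}\binom{R_{21}Y_1}{R_{12}^TX_1}.
\]
Variation of constants gives $Z-\tilde Z=U+V$ at time $t+h$, where $U$ and $V$ collect the two forcing terms. The first satisfies $\|U\|_F\lesssim T\sqrt\rho\,\ell\delta$ and $\|U\|\lesssim T\rho^{3/2}\le\sqrt\rho$. The second has forcing of rank at most $2K$, so $\|V\|_*\lesssim h\sum f\lesssim\sqrt\rho\,\ell$. Moreover $\|V\|\le\|Z\|+\|\tilde Z\|+\|U\|\lesssim\sqrt\rho$. Thus $\|V\|_F^2\le\|V\|\|V\|_*\lesssim\rho\ell$, and by \eqref{scales},
\[
\|F-\tilde F\|_F\lesssim\sqrt\rho\,\|Z-\tilde Z\|_F\lesssim\rho T\ell\delta+\rho\sqrt\ell=o(\delta).
\]
With \eqref{conc}, this closes the induction. With \eqref{wick}, it proves the lemma for $t\le T$.

\emph{Step 3: later times.} At time $T$, $\langle N,\tilde F\rangle$ has mean at least $2\tau T\|N\|_F^2=(8+o(1))\beta\delta$. It is a sum of $w$ independent Gaussian quadratic forms, with total variance $O(v/d^2)=o(\beta^2\delta^2)$. By Step 2 and \eqref{rank}, $\langle N,F(T)\rangle\ge(8-o(1))\beta\delta$.

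The other terms of $L(T)$ are negligible. First, $\|F\|_F^2\lesssim\delta^2=o(\beta\delta)$, since $\delta/\beta\lesssim\rho T$. Second, \eqref{theta} and \eqref{crude} give $(r+f)^2\lesssim\tau^2+\rho\nu^2=o(\tau)$, and $\tau\lesssim\beta\delta$. Hence
\[
L(T)\le\|N\|_F^2-15\beta\delta .
\]
For $t\ge T$, monotonicity and \eqref{rank} give $L(T)\ge\|N-F\|_F^2\ge\|N\|_F^2-12\beta\|F\|_F$. So $\|F\|_F\ge\delta$.
\end{proof}

\subsection{Analysis of the Test Error}

\textbf{Upper bound.} At $t=(1+\varepsilon+o(1))t_*$ we have $\vartheta^2=d^{o(1)}\tau^{1+2\varepsilon}$. By \eqref{crude}, $r+f=o(\rho+\nu)=o(\delta+\nu)$. Then \eqref{test}, \eqref{svd} and Lemma~\ref{noise} give
\[
\cE=(1+o(1))\big(2K\nu^2+v+4(1+\varepsilon)^2\tau^2t_*^2\big).
\]

\textbf{Lower bound.} Passing to subsequences, we may assume $\delta\gg\nu$ or $\delta\lesssim\nu$.

\emph{Case $\delta\gg\nu$.} Fix $\varepsilon\in(0,\frac12)$. Since $\sqrt\cE\ge\|F\|_F-o(\nu)$, Lemma~\ref{noise} gives $\sqrt\cE\ge(1-\varepsilon-o(1))\delta$ for $t\ge(1-\varepsilon)t_*$. If $\tau t_*=o(\delta)$, it gives the same bound at all times. Otherwise $\delta\lesssim\tau\ell$ along a further subsequence. Then for $t\le(1-\varepsilon)t_*$, \eqref{rlow} gives
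\[
\sqrt\cE\ge r-o(\nu)\ge d^{-o(1)}\tau^{1-2\varepsilon}\gg\delta .
\]

\emph{Case $\delta\lesssim\nu$.} Now $\tau\ell\lesssim\nu$, which forces $\Delta>\frac12$. So $\rho\le d^{-c}\nu$, and Lemma~\ref{noise} gives $\|F\|_F^2\ge\delta^2-o(\nu^2)$ at all times. By \eqref{test} and \eqref{svd}, it suffices to show that at each step either $\cE\gg\nu^2$ or $f=o(\nu)$.

Let $t\le T_0$. If $r\ge\nu\ell$, then $\cE\gg\nu^2$. Otherwise \eqref{rlow} and \eqref{theta} give $\vartheta^2\le d^{o(1)}\nu$, and \eqref{crude} gives $f=o(\nu)$.

Let $t>T_0$. If $L(t)<\|N\|_F^2-\nu\ell$, then $\sqrt\cE\gtrsim\nu\ell$ by \eqref{data}. Otherwise, since $L(T_0)\le\|N\|_F^2+O(\nu)$, Lemma~\ref{imb} and \eqref{drift} give $\mu(t)\le\nu\ell$. By \eqref{Zdamp}, $\|Z\|^2\le2\nu\ell$ up to time $t$. Lemma~\ref{lock} then yields $f\lesssim\sqrt{\nu\ell}\,(\tau+\nu^2\ell^2)=o(\nu)$.

Letting $\varepsilon\to0$ proves the active case of Theorem~\ref{main}. \qed

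\section{The Narrow Regime}\label{app:narrow}

Here $\sigma^2\ge\nu$, so $w\le d^{1-c}$, $\rho\le2\sigma^2$ and $\tau\le\lambda\le d^{-c}\nu$. Fix $x_0>0$ and let $T=x_0/(2\nu)$; constants may now depend on $x_0$. Put
\[
\bar s(t)=\frac1{\sigma^{-2}+t},\qquad\chi(t)=\frac{m'(2\nu t)}{m(2\nu t)} .
\]
Note that $\nu\lesssim\bar s$ on $[0,T]$.

\begin{lemma}\label{nbal}
On $[0,T]$ we have $\|Z\|^2\lesssim\bar s$ and $\|\Lambda\|+\|\Xi\|=o(\nu)$. On $[T_0,T]$ we have $r+f+\|Q\|\lesssim\nu$.
\end{lemma}
\begin{proof}
Suppose $\mu(t)\le\nu$. By \eqref{Zdamp}, the quantity $u=(1+4h\nu)^{-2n}\|Z\|^2$ satisfies $u_+\le u(1-hu/2)$. So $1/u$ grows by at least $h/2$ per step, and $\|Z\|^2\lesssim\bar s$.

Up to $T_0$, Lemma~\ref{imb} gives $\|\Lambda\|+\|\Xi\|=o(\nu)$. After $T_0$, \eqref{basic} gives $\|Q\|+\|\Xi\|\lesssim\tau+\mu$, and Lemma~\ref{lock} with $y=C\rho$, $\bar\mu=\nu$ gives $r+f\lesssim\nu$. Hence $\dot X=-\binom0{FY_2}+O(\nu)$ and $\dot Y=-\binom0{F^TX_2}+O(\nu)$. Since $X_2^TX_2=\Omega+\Xi$ and $Y_2^TY_2=\Omega-\Xi$, both $\dot X^T\dot X$ and $\dot Y^T\dot Y$ equal $\Omega^3+O(\nu\bar s^{3/2}+\nu^2)$. Summing \eqref{cons},
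\[
\mu(t+h)\le\mu(T_0)+Ch(\nu\sigma+\nu^2T)=o(\nu).
\]
This closes the induction, and also gives $\|\Xi\|=o(\nu)$.
\end{proof}

\begin{lemma}\label{ray}
On $[0,T]$ we have $Z^THZ=\nu\chi\,\Omega+o(\nu\bar s)$.
\end{lemma}
\begin{proof}
By \eqref{rec}, Lemma~\ref{nbal} and $h\to0$,
\begin{equation}\label{split}
Z_+=(I+hH)Z(I-h\Gamma)+o(h\nu\sqrt{\bar s}).
\end{equation}
Let $\Phi=(I-h\Gamma(0))\cdots(I-h\Gamma(t-h))$ and $\hat Z=(I+hH)^nZ(0)\Phi$. Since $\int_0^t\sqrt{\bar s}\le2t\sqrt{\bar s(t)}$, summing \eqref{split} gives $Z=\hat Z+o(\sqrt{\bar s})$.

For each fixed $j$, \eqref{gauss} and $w\ll d$ give $Z(0)^T(H/\nu)^jZ(0)=\sigma^2(m^{(j)}(0)I+o(1))$. Moreover $(I+hH)^{2n}=e^{2tH}+o(1)$, and the Taylor series of the exponential converges uniformly because $\|tH\|\lesssim1$. Therefore
\[
\hat Z^T\hat Z=\sigma^2\Phi^T\big(m(2\nu t)I+o(1)\big)\Phi,\qquad\hat Z^TH\hat Z=\nu\sigma^2\Phi^T\big(m'(2\nu t)I+o(1)\big)\Phi .
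\]
The first identity gives $\sigma^2\|\Phi\|^2\lesssim\bar s$. The claim follows by comparing the two.
\end{proof}

\begin{lemma}\label{profile}
Let $g(t)=g_{\nu/\sigma^2}(2\nu t)$. On $[0,T]$,
\[
\|F\|_F^2=(1+o(1))\,w\nu^2g^2,\qquad\langle N,F\rangle=(\chi+o(1))\,w\nu^2g .
\]
\end{lemma}
\begin{proof}
By \eqref{split} and Lemma~\ref{ray},
\[
\Omega_+=(1+2h\nu\chi)(I-h\Gamma)\Omega(I-h\Gamma)+o(h\nu\bar s).
\]
Let $y=\|\Omega\|$ and $\omega=\tr\Omega/w\le y$. Both start at $(1+o(1))\sigma^2$. Suppose that $\omega\ge\bar s/4$ so far. Lemma~\ref{damp} gives
\[
\log(y_+/y)\le2h\nu\chi-2hy+o(h\nu).
\]
Next, $\tr(\Omega\Gamma)\le wy\omega+\|ZP^T\|_F^2+\|ZQ^T\|_F^2$. The last two terms are always $O(\bar s)$. After $T_0$ they are $O(\nu^2)$, because $X_2P^T=-R_{21}+X_2Q^T$ and $Y_2P^T=-R_{12}^T-Y_2Q^T$. Hence
\[
\log(\omega_+/\omega)\ge2h\nu\chi-2hy-o(h\nu)-Ch^2\bar s^2-Ch(\mathbf 1_{t\le T_0}+\nu)/w .
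\]
In both inequalities the errors sum to $o(1)$ over $[0,T]$. Put $\Psi(t)=\exp(2h\sum_{t'<t}y(t'))$. Summing, and using $\omega\le y$, we find that $y$ and $\omega$ both equal $(1+o(1))\sigma^2m(2\nu t)/\Psi$.

It follows that $\Psi_+-\Psi=(1+o(1))\,2h\sigma^2m(2\nu t)$. So
\[
\Psi=(1+o(1))\Big(1+\frac{\sigma^2}\nu\int_0^{2\nu t}m\Big),\qquad y,\ \omega=(1+o(1))\,\nu g .
\]
Since $m\ge1$ is increasing, $\nu g\ge\bar s/2$, and the induction closes.

To conclude, $\|F\|_F^2=\tr\Omega^2-\tr\Xi^2$, where $w\omega^2\le\tr\Omega^2\le wy^2$ and $\tr\Xi^2=o(w\nu^2)$. Also $\langle N,F\rangle=\tr(Z^THZ)$, to which Lemma~\ref{ray} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, narrow case]
We have $\nu/\sigma^2\to b$. Fix $x\in(0,x_0]$. At time $x/(2\nu)$, \eqref{test} and Lemmas~\ref{nbal} and \ref{profile} give $\cE=(g_b(x)^2+o(1))w/d$. Since $x$ and $x_0$ are arbitrary, this proves the upper bound.

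For the lower bound, let $\phi=\|F\|_F/(\nu\sqrt w)$, so that $\sqrt{\cE d/w}\ge\phi-o(1)$. On $[0,T]$, Lemma~\ref{profile} gives $\phi\ge\sqrt{\kappa_b}-o(1)$. (When $b=0$, small $x$ are handled by $g_{b'}(x)\ge1/(b'+x)$.) At time $T$,
\[
L(T)=\|N\|_F^2-(4-\epsilon+o(1))\,w\nu^2,\qquad\text{where }\ 4-\epsilon=\Big(2\frac{m'}mg_b-g_b^2\Big)(x_0).
\]
As $x_0\to\infty$, the ratio $m'/m$ tends to the edge $2$ of the semicircle law. By l'H\^opital's rule so does $g_b$. Hence $\epsilon\to0$ and $\kappa_b\le4$. For $t\ge T$, \eqref{data} and $\operatorname{rank}F\le w$ give
\[
L(T)\ge\|N-F\|_F^2\ge\|N\|_F^2-\big((4+o(1))\phi-\phi^2\big)w\nu^2 .
\]
Thus $\phi\ge2-\sqrt\epsilon-o(1)\ge\sqrt{\kappa_b}-\sqrt\epsilon-o(1)$. Let $x_0\to\infty$.
\end{proof}

\section{The Lazy and Critical Regimes}\label{app:lazy}

Here $\tau\to\infty$ or $\tau\to1$, and $h\tau\to0$. The Gram matrix $G=\binom XY\binom XY^T$ obeys the closed recursion
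\[
G_+=(I+h\mathcal R)\,G\,(I+h\mathcal R),\qquad\mathcal R=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},
\]
since $R$ is $B$ minus the upper right block of $G$. Let $\tilde G$ follow the same recursion from $\tau I$. Put $u=\tau t$ and fix $u_0>0$.

The four blocks of $\tilde G$ stay diagonal. For a singular value $s$ of $B$, write the corresponding entries as $\tau\zeta$ in the diagonal blocks and $s\pi$ in the off-diagonal blocks. With $z=s/\tau\lesssim1$, the recursion reads
\[
\pi_+=\pi+2h\tau(1-\pi)\zeta+(h\tau z)^2(1-\pi)^2\pi,\qquad\zeta_+=\zeta+2h\tau z^2(1-\pi)\pi+(h\tau z)^2(1-\pi)^2\zeta .
\]
Up to second-order terms, this is Euler's method with step $h\tau$ for
\[
\pi'=2(1-\pi)\zeta,\qquad\zeta'=2z^2(1-\pi)\pi,\qquad(\pi,\zeta)(0)=(0,1).
\]
The system conserves $\zeta^2-z^2\pi^2=1$. So $\pi=\pi_z(u)+o(1)$ and $\|\tilde G\|\lesssim\tau$, uniformly in $z$ and $u\le u_0$.

On matrices of operator norm $O(\tau)$, the recursion is $(1+O(h\tau))$-Lipschitz in Frobenius norm. Lemma~\ref{stable} gives $\|G\|\lesssim\tau$, and $\mathbb E\|G(0)-\tau I\|_F^2\lesssim v=o(1)$. Hence $\|G-\tilde G\|_F=o(1)$ for $u\le u_0$. By \eqref{data} and \eqref{svd}, uniformly on this range,
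\[
\cE=\varphi(u)+o(1),\qquad\varphi(u)=\sum_ka_k^2(1-\pi_{z_k}(u))^2+\pi_0(u)^2 .
\]
Here $z_k=0$ in the lazy case, $z_k=a_k$ in the critical case, and $\pi_0(u)=1-e^{-2u}$.

Since $\pi_0\le\pi_z\le1$, we have $\sqrt L\le Ce^{-2u_0}+o(1)$ at $u_0$. By monotonicity and \eqref{data}, $\sqrt\cE\ge1-Ce^{-2u_0}-o(1)$ at all later steps. As $\inf\varphi\le\varphi(\infty)=1$, letting $u_0\to\infty$ shows that $\cE^*\to\inf\varphi>0$ in probability. In the lazy case this limit is
\[
\min_{0\le\pi\le1}\big\{|a|^2(1-\pi)^2+\pi^2\big\}=\frac{|a|^2}{1+|a|^2}.
\]
This completes the proof of Theorem~\ref{main}. \qed

\end{document}
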